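# A NECESSARY AND SUFFICIENT LOCAL OPTIMALITY CONDITION FOR FREE KNOTS SPLINES OF ARBITRARY DEGREE

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider Chebyshev approximation of a continuous function on an interval by continuous splines of degree $m$ with at most $k$ free knots, counted with multiplicity. We prove an alternance condition which is necessary and sufficient for local optimality, with neighbourhoods taken in the uniform norm. The spline may have multiple knots or fewer than $k$ knots. The condition extends the notion of regular and irregular points from linear splines to smooth splines, where first order conditions cannot detect it. It is also the strongest necessary condition for global optimality that depends only on the spline, the maximal deviation points and the signs there. We give a finite test for it.

**Key words:** *Chebyshev approximation, free knots spline, alternance, local optimality*

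**Mathematics Subject Classification:** *41A15, 41A50, 49J35, 65D07*

## 1 Introduction

Best Chebyshev approximations by polynomials and by fixed knots splines are recognised by counting alternance points. With free knots the problem is nonconvex, and the classical necessary conditions differ from the sufficient ones [4, 9, 11]. Closing this gap is a long-standing problem [10, 12].

Sukhorukova [14] observed that for linear splines the sign of the deviation at a knot matters. She divided the maximal deviation points into regular and irregular ones, and proved that three regular alternance points in one subinterval imply stationarity. She proposed irregular points and higher degrees as further problems. Later work [6, 15] treats splines whose pieces are only required to join continuously.

This paper deals with the classical family in which knots are counted with multiplicity, so that a spline with simple knots has $m-1$ continuous derivatives. Our main result, Theorem 4.4, characterises the local best approximations among the continuous members of this family. It holds for every degree, every continuous target function and every configuration of knots. We do not characterise global optimality for a given function. We do show that no necessary condition for it, expressed through the spline and the signed maximal deviation points, can be stronger than ours.

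The main case is $m\ge 2$. Shifting a simple knot by $\varepsilon$ then changes the value at that knot by only $O(\varepsilon^m)$. First order conditions miss this effect, but it can decide local optimality.

Section 2 collects definitions and tools. Section 3 reviews earlier results and formulates the new condition. Section 4 proves its sufficiency and necessity. Section 5 shows how to verify it, and Section 6 concludes.

## 2 Preliminaries

### 2.1 Definitions

Let $m\ge1$, and let $\Pi_m$ be the space of polynomials of degree at most $m$. A spline of degree $m$ is a piecewise polynomial with finitely many pieces, all in $\Pi_m$.

**Definition 2.1.** A point $\theta$ is a *knot of multiplicity* $r=r(\theta)$ of a spline $s$ if the lowest derivative of $s$ that jumps at $\theta$ has order $m-r+1$. The sign of this jump (right limit minus left limit) is denoted by $\kappa=\kappa(\theta)$. The knot is *simple* if $r=1$.

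**Definition 2.2.** $S_{m,k}$ is the set of continuous splines of degree $m$ on $[a,b]$ whose knots in $(a,b)$ have total multiplicity at most $k$.

Continuity means that $r\le m$ at every knot. Splines with simple knots are uniformly dense in $S_{m,k}$. Indeed, for $i<m$ the function $(t-\theta)_+^{m-i}$ is a multiple of the uniform limit of $i$-th divided differences of $x\mapsto(t-x)_+^m$.

**Definition 2.3.** The *blossom* of $P\in\Pi_d$ is the symmetric function $P[x_1,\dots,x_d]$ which is affine in each argument and satisfies $P[t,\dots,t]=P(t)$. Inside a blossom, $y^i$ stands for $i$ copies of $y$.

### 2.2 Sign Changes of Splines with Fixed Knots

Let $B_i$ be the B-spline of degree $d$ with knots $\xi_i\le\dots\le\xi_{i+d+1}$. We use the following standard facts [1, 2, 13].

- **(B1)** $B_i$ is supported on $[\xi_i,\xi_{i+d+1}]$ and is positive inside. If $\theta$ occurs $\mu$ times among its knots and $p$ of its knots are smaller than $\theta$, then the jump of $B_i^{(d+1-\mu)}$ at $\theta$ has sign $(-1)^p$.
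- **(B2)** For increasing indices $i_j$ and increasing points $x_l$, the determinant of $(B_{i_j}(x_l))$ is positive if all its diagonal entries are positive.
- **(B3)** The coefficient of $B_i$ in a spline $g$ is $P[\xi_{i+1},\dots,\xi_{i+d}]$, where $P$ is any piece of $g$ within the support of $B_i$.
- **(B4)** Inserting a knot replaces the coefficients $g_i$ by $\alpha_ig_i+(1-\alpha_i)g_{i-1}$, where $\alpha_i\in[0,1]$ does not depend on $g$. Once $t$ has multiplicity $d$, the value $g(t)$ is a coefficient.

Zeros are ignored when sign changes are counted, and $Z(g,I)$ is the number of sign changes of $g$ on $I$.

Let $u$ be a spline whose pieces have exact degree $m$. Call $t$ *generic* if it is not a knot and $u(t),\dots,u^{(m)}(t)$ are all nonzero. Let $c_i(t)$ be the number of sign changes in $(u^{(i)}(t),\dots,u^{(m)}(t))$. For $I=[y,y']$ with generic ends put
$$G_i(I)=Z(u^{(i)},I)+c_i(y')-c_i(y).$$
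In particular, $G_m(I)=Z(u^{(m)},I)$. The next lemma is the usual Budan–Fourier argument; see [3].

**Lemma 2.4.** *If $i<m$ and $u^{(i)}$ is continuous on $I$, then $G_i(I)\le G_{i+1}(I)$.*

*Proof.* Put $g=u^{(i)}$. Let $\chi(t)=1$ if $g(t)g'(t)<0$, and $\chi(t)=0$ otherwise. We must show that
$$Z(g',I)\ge Z(g,I)+\chi(y')-\chi(y).$$
This is clear if $Z(g,I)=0$. Otherwise take $Z(g,I)+1$ points, from $y$ to $y'$, at which $g$ alternates. Between two consecutive points, $g'$ takes the sign that $g$ has at the right one. This gives $Z(g,I)-1$ sign changes of $g'$. The point $y$ adds one if $\chi(y)=0$, and $y'$ adds one if $\chi(y')=1$. □

**Lemma 2.5.** *Let $g$ be a spline of degree $d$ on $I=[y,y']$ with knots among $x_1\le\dots\le x_n$ in $(y,y')$, where $n=d+1+j$ and $j\ge0$. Let $g_1,\dots,g_{2d+2+j}$ be its B-spline coefficients, with $y$ and $y'$ taken $d+1$ times.*

1. *If $P$ is the first piece of $g$, then $g_{i+1}=P[y^{d-i},x_1,\dots,x_i]$ for $0\le i\le d$. These numbers have at most as many sign changes as $(P(y),\dots,P^{(d)}(y))$. The mirror statement holds for the last $d+1$ coefficients.*
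2. *Let $q\in\Pi_d$ have a positive blossom on $I^d$, let $q_i$ be its coefficients, and put $\rho_i=g_i/q_i$. The values of $g/q$ at finitely many increasing points of continuity are attained, in the same order, along the broken line through $\rho_1,\rho_2,\dots$*

*Proof.* 1. The formula is (B3). Start from the numbers $T_i=\frac{(d-i)!}{d!}P^{(i)}(y)$, $0\le i\le d$. For $l=1,\dots,d$, replace all $T_i$ with $i\ge l$ simultaneously by $T_{i-1}+(x_l-y)T_i$. Since the blossom is multi-affine, the result is $g_1,\dots,g_{d+1}$. No step increases the number of sign changes.

2. By (B4), after a knot insertion each new ratio lies between two consecutive old ratios. By induction and the intermediate value theorem, the ratios after any number of insertions are attained in order along the original broken line. Now insert each of the given points until it has multiplicity $d$. □

## 3 Free Knots Spline Approximation: an Alternance Condition

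### 3.1 Formulation

Given $f\in C[a,b]$, we consider the problem
$$\text{minimise }\ \|f-s\|=\max_{t\in[a,b]}|f(t)-s(t)|\quad\text{subject to }\ s\in S_{m,k}.\tag{3.1}$$
A spline is a *local best approximation* if it minimises (3.1) over one of its uniform neighbourhoods in $S_{m,k}$.

From now on we fix $s\in S_{m,k}$ with $\lambda=\|f-s\|>0$. Let $\ell=k-\sum_\theta r(\theta)$ be the number of *unused knots*. Put
$$E=\{t:|f(t)-s(t)|=\lambda\},\qquad \sigma(t)=\operatorname{sign}(f(t)-s(t)).$$

**Definition 3.1.** An *alternance* is a sequence $t_1<\dots<t_N$ in $E$ on which $\sigma$ alternates. Its *span* is the open interval $(t_1,t_N)$. A *run* is a maximal set of consecutive points of $E$ with the same sign.

By uniform continuity there are finitely many runs, and each is compact.

### 3.2 Existing Results

The classical necessary condition for a best approximation [9, 11] requires an interval, with ends among $a$, $b$ and the knots, that contains at least
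$$m+2+\sum_\theta\bigl(r(\theta)+1\bigr)\tag{3.2}$$
alternance points. The sum is over the knots inside the interval. Mulansky [8] sharpened this by using the tangent cone and the sign of the deviation; see also Cromme [5]. The idea that a multiple knot supplies one further parameter of restricted sign comes from this work. It is reflected in the weight $r+2$ below. Kawasaki [7] studied second order conditions for one free knot.

For continuous splines with a prescribed number of pieces, Sukhorukova and Ugon [15] characterised inf-stationarity by an alternance whose end points are not irregular. Local optimality for that class is studied in [6], which also uses runs and places zeros between them from left to right. That class coincides with ours for $m=1$, but not for $m\ge2$.

### 3.3 Regular Points and Critical Alternances

**Definition 3.2.** A point $t\in E$ is *end-regular* unless it is a knot of $s$ with $\sigma(t)=\kappa(t)$. It is *start-regular* unless it is a knot of $s$ with $\sigma(t)=(-1)^{m-r(t)}\kappa(t)$. An alternance is *regular* if $t_1$ is start-regular and $t_N$ is end-regular.

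For $m=1$ both notions coincide with regularity in the sense of [14].

**Definition 3.3.** A *trial set* is a finite set $Y\subset(a,b)$ containing no knot of $s$. The knots of $s$ and the points of $Y$ are called *nodes*. For $h=\pm1$, the *weight* of a node is
$$w(\theta,h)=\begin{cases}1,&\theta\in Y,\\ r+2,&\theta\text{ is a knot with }r\ge2\text{ and }h=-\kappa,\\ r+1,&\theta\text{ is any other knot.}\end{cases}$$

A trial set represents possible positions for the unused knots.

**Definition 3.4.** Given an alternance $t_1<\dots<t_N$, start a counter at $X=m$. At each node $\theta$ of the span, from left to right, apply
$$X\mapsto X+w\bigl(\theta,(-1)^X\sigma(t_1)\bigr).\tag{3.3}$$
The final value of $X$ is the *capacity* of the alternance. The alternance is *$Y$-critical* if it is regular and its capacity is at most $N-2$.

**Condition (A).** *For every trial set $Y$ with $|Y|\le\ell$ there is a $Y$-critical alternance.*

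If $s$ has $k$ simple knots, (A) asks for a regular alternance with at least $m+2+2n$ points, where $n$ is the number of knots in its span.

The two possible weights of a node differ by at most one. Hence (3.3) is a nondecreasing function of the integer $X$. It increases $X$ by at least 1, and at a knot by at least 2.

**Lemma 3.5.** *If a $Y$-critical alternance exists, then there is one in which $t_1$ is the last point of its run and $t_N$ is the first point of its run.*

*Proof.* Let $t_1<\dots<t_N$ be critical. For $i\ge2$, let $t_i'$ be the first point of the run of $t_i$. Every $t'_i$ which is not end-regular is a knot in $(t_1,t_N)$ and adds at least 2 to the counter. Since the capacity is at most $N-2$, some $t_i'$ is end-regular. Take the largest such $i$. Then $t_1,t_2',\dots,t_i'$ has capacity at most $N-2-2(N-i)\le i-2$, so it is critical. Rename it $t_1,\dots,t_N$.

For $i<N$, let $t_i''$ be the last point of the run of $t_i$. By the same reasoning there is a smallest $i$ for which $t_i''$ is start-regular. After the nodes in $(t_1,t_i'']$ the counter is at least $m+2(i-1)$. The counter of $t_i'',t_{i+1},\dots,t_N$, increased by $i-1$, obeys the same recursion (3.3) and starts from $m+i-1$. By monotonicity this alternance has capacity at most $N-2-(i-1)$, so it is critical. □

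## 4 Sufficiency and Necessity of the Condition

### 4.1 Sufficiency

Under a small perturbation, a knot of multiplicity $r$ may split into $r$ knots and attract $j$ unused ones. The difference of the two splines then has $2r+j$ knots there. We show that these contribute at most $r+j+2$ to the count $G_0$.

Let $\theta$ be a knot of $s$ with adjacent pieces $s_L$ and $s_R$. Put
$$p=m-r+1,\qquad d=r-1,\qquad q=\kappa\,(s_R-s_L)^{(p)}\in\Pi_d .$$
Then $q(\theta)>0$. Let $I=[y,y']$ contain $\theta$ in its interior and contain no other knot of $s$. Take it so short that the blossom of $q$ is positive on $I^d$.

**Lemma 4.1.** *Let splines $s_\nu$ with simple knots converge uniformly to $s$. Suppose that exactly $n$ of their knots lie in $I$, and that these tend to $\theta$. Suppose that the pieces of $u=s_\nu-s$ have exact degree $m$ and that $y,y'$ are generic. Put $h=\operatorname{sign}u^{(m)}(y)$ and $\kappa'=(-1)^{m-r}\kappa$, and consider the properties*

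- (L) $\ \kappa u(\theta)<0<\kappa u(y)$ *and* $c_0(y)=0$;
- (R) $\ \kappa' u(\theta)<0<\kappa' u(y')$ *and* $c_0(y')=m$.

*Then $j=n-r\ge0$. For each large $\nu$ there are integers $j_L,j_R\ge0$ with $j_L+j_R=j$ such that*
$$G_0(I)\le j+w\bigl(\theta,(-1)^{j_L}h\bigr),\tag{4.1}$$
*$j_L\ge1$ if (L) holds, and $j_R\ge1$ if (R) holds.*

*Proof.* Subscripts $L$ and $R$ denote the first and last pieces on $I$. We have $s_{\nu,L}\to s_L$ and $s_{\nu,R}\to s_R$.

**1. The inequality $n\ge r$.** Suppose that $n<r$, and let $x_1,\dots,x_n$ be the knots of $s_\nu$ in $I$. The polynomial $s_{\nu,R}-s_{\nu,L}$ is a combination of the powers $(t-x_i)^m$. Its blossom therefore vanishes whenever $n$ of the arguments are $x_1,\dots,x_n$. In the limit, the blossom of $s_R-s_L$ vanishes whenever $n$ arguments equal $\theta$. So all derivatives of $s_R-s_L$ of order at most $m-n$ vanish at $\theta$. Since $m-n\ge p$, this contradicts $q(\theta)>0$.

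**2. A bound for $G_0(I)$.** If $r=1$, Lemma 2.4 gives $G_0(I)\le Z(u^{(m)},I)\le n+1=r+j+1$. For $r\ge2$ we claim that
$$G_0(I)\le r+j+2,\quad\text{and equality with }j=0\text{ forces }h=-\kappa.\tag{4.2}$$

Put $g=\kappa(s_\nu-s_L)^{(p)}$. This is a continuous spline of degree $d$. The function $\kappa u^{(p)}$ equals $g$ to the left of $\theta$ and $g-q$ to the right. Apply Lemma 2.5 to $g$ and $q$.

The first $r$ numbers $\rho_i$ tend to 0 as $\nu\to\infty$, and have $V_L\le c_p(y)$ sign changes. The last $r$ numbers $\rho_i-1$ also tend to 0, and have $V_R\le d-c_p(y')$ sign changes.

Apply part 2 of Lemma 2.5 to $\theta$ together with a longest sequence of points at which $u^{(p)}$ alternates. It follows that $Z(u^{(p)},I)$ is at most the number of sign changes in a list
$$\rho_1,\dots,\rho_i,\ \rho^*,\ \rho^*-1,\ \rho_{i+1}-1,\dots,\rho_{2r+j}-1,$$
where $\rho^*=g(\theta)/q(\theta)$ lies between $\rho_i$ and $\rho_{i+1}$.

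- If $r\le i\le r+j$, there are $j+2$ entries between the first $r$ and the last $r$. The list has at most $V_L+V_R+j+3$ sign changes.
- If $i<r$, the entries $\rho^*-1,\dots,\rho_r-1$ are negative for large $\nu$. The list has at most $V_L+V_R+j+2$ sign changes.
- If $i>r+j$, the latter bound holds by symmetry.

By Lemma 2.4,
$$G_0(I)\le G_p(I)\le V_L+V_R+j+3+c_p(y')-c_p(y)\le r+j+2 .$$

Suppose that $j=0$ and equality holds throughout. Then $i=r$, $V_L=c_p(y)$ and $\rho^*>0>\rho^*-1$. Moreover, the last nonzero number among $\rho_1,\dots,\rho_r$ is negative. Hence $\rho_1=\kappa u^{(p)}(y)/q(y)$ has sign $-(-1)^{c_p(y)}$. This gives $h=-\kappa$ and proves (4.2).

**3. At most $j$ of the properties (L), (R) hold.** Put
$$\tilde g=\kappa(s_\nu-s_{\nu,L})^{(p)},\qquad \tilde q=\kappa(s_{\nu,R}-s_{\nu,L})^{(p)}.$$
For large $\nu$, Lemma 2.5 applies to this pair. The ratios consist of $r$ zeros, then $j$ further numbers, then $r$ ones. Since $s$ is continuous, Taylor's formula gives
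$$\kappa\,(u-u_L)(\theta)=\int_y^\theta\frac{(\theta-t)^{p-1}}{(p-1)!}\,\tilde g(t)\,dt,\qquad
\kappa'(u-u_R)(\theta)=\int_\theta^{y'}\frac{(t-\theta)^{p-1}}{(p-1)!}\,(\tilde q-\tilde g)(t)\,dt .$$

Under (L), all derivatives of $\kappa u_L$ of orders $0,\dots,m$ are positive at $y$, so $\kappa u_L(\theta)>0$. The first integral is then negative, and some ratio is negative. Under (R) we have likewise $\kappa'u_R(\theta)>0$. The second integral is then negative, and some ratio exceeds 1. Each property thus requires its own entry among the $j$ further numbers.

**4. The choice of $j_L$ and $j_R$.** If $G_0(I)\le r+j+1$, then (4.1) holds for every choice, and Step 3 provides a suitable one.

Otherwise $r\ge2$ and $G_0(I)=r+j+2$. Choose $j_L\in\{0,1\}$ with $(-1)^{j_L}h=-\kappa$. By (4.2) we have $j_L\le j$, and (4.1) holds. Under (L) we have $h=\kappa$, so $j_L=1$. Under (R), $u^{(m)}(y')$ has sign $(-1)^m\kappa'=(-1)^r\kappa$. By the definition of $G_0$, this sign also equals $(-1)^{G_0(I)}h=-(-1)^{r+j_R}\kappa$. Hence $j_R$ is odd. □

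**Theorem 4.2.** *If (A) holds, then $s$ has a neighbourhood in $S_{m,k}$ in which no spline $\tilde s$ satisfies $\sigma\cdot(\tilde s-s)>0$ on $E$.*

*Proof.* Suppose that such splines $s_\nu$ converge to $s$. The inequality on the compact set $E$ survives small perturbations, so we may assume that their knots are simple. After passing to a subsequence, the number of knots is constant and the knots converge.

Around the knots $\theta$ of $s$ choose disjoint intervals $I_\theta\subset(a,b)$ as above. Take $I_\theta$ so short that, apart possibly from $\theta$, it contains no limit of knots and no first or last point of a run. It then meets at most one run. Adding a small polynomial to each $s_\nu$, we obtain the remaining hypotheses of Lemma 4.1.

Fix a large $\nu$ and put $u=s_\nu-s$. Let $Y$ consist of the knots of $s_\nu$ outside the intervals $I_\theta$, together with $j_L$ points to the left of $\theta$ and $j_R$ points to the right of $\theta$ in the interior of each $I_\theta$. Then $|Y|\le\ell$. By (A) there is a $Y$-critical alternance $t_1<\dots<t_N$, which we take as in Lemma 3.5. Each of $t_1,t_N$ is either a knot of $s$ or lies outside all the $I_\theta$.

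If $t_1$ is a knot of $s$, let $t^*$ be the right end of $I_{t_1}$. Otherwise let $t^*$ be a generic point just to the right of $t_1$. Consider generic points $t\in[t^*,t_N)$ outside the interiors of the $I_\theta$. Let $Z(t)$ be the number of sign changes of $u$ on $\{t_1\}\cup[t^*,t]$, and put $H(t)=Z(t)+c_0(t)$. Then
$$\operatorname{sign}u^{(m)}(t)=(-1)^{H(t)}\sigma(t_1).\tag{4.3}$$
Let $X(t)$ be the counter (3.3) after the nodes in $(t_1,t)$. We claim that $H(t)\le X(t)$.

At $t^*$ we have $H\le m$, with one possible exception: $t_1$ is a knot of $s$, $c_0(t^*)=m$ and $u(t_1)u(t^*)<0$. In that case $H=m+1$. Property (R) holds because $t_1$ is start-regular, so $X(t^*)=m+j_R\ge m+1$.

Between the intervals $I_\theta$, Lemma 2.4 shows that $H$ increases by at most the number of knots of $s_\nu$ passed. The counter increases by exactly this number. Across $I_\theta=[y,y']$ the counter is transformed by the nondecreasing map
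$$X\mapsto X+j+w\bigl(\theta,(-1)^{X+j_L}\sigma(t_1)\bigr).$$
By (4.1) and (4.3), $H(y')=H(y)+G_0(I_\theta)$ is at most the image of $H(y)$ under this map. The claim follows.

If $t_N$ is not a knot of $s$, then just to the left of $t_N$ we get $N-1\le Z\le H\le X\le N-2$, which is impossible. If $t_N=\theta$ is a knot and $I_\theta=[y,y']$, then
$$N-2\le Z(y)\le H(y)\le X(y)\le N-2-j_L .$$
Thus $j_L=0$, $c_0(y)=0$, and $u(y)$ has sign $-\sigma(\theta)$. Since $\theta$ is end-regular, $\sigma(\theta)=-\kappa$, so (L) holds. This contradicts $j_L=0$. □

### 4.2 Necessity

When (A) fails, a first order descent direction need not exist. We therefore lower the deviation on one subinterval first. The remaining subintervals are treated by induction, with much smaller perturbations.

**Theorem 4.3.** *If (A) fails, then every neighbourhood of $s$ in $S_{m,k}$ contains a spline $\tilde s$ with $\|f-\tilde s\|<\lambda$.*

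*Proof.* Fix a trial set $Y$ with $|Y|\le\ell$ that has no critical alternance. Let $J=[\alpha,\beta]\subset[a,b]$ be an interval whose ends are not nodes. We prove the following statement by induction on the number of nodes in $J$.

> For each $\delta>0$ there is a continuous spline $u$ on $J$ such that $|u|<\delta$ and $|f-s-u|<\lambda$ on $J$. Its knots lie within $\delta$ of the nodes in $J$, and the knots of $s+u$ have total multiplicity at most $\sum_{\theta\in J}r(\theta)+|Y\cap J|$.

The case $J=[a,b]$ gives the theorem. If $E\cap J$ is empty, take $u=0$. Otherwise, for the rest of the proof, $E$ and its runs refer to $J$.

**1. A sweep from left to right.** Let $e_0<\dots<e_K$ be the first points of the runs. For $i\ge1$ choose $z_i<e_i$ so that $[z_i,e_i)$ contains no node and no point of $E$. Put $\tau(t)=\sigma(e_0)(-1)^{\#\{i:z_i<t\}}$. Then $\tau=\sigma$ on $E$.

Start at $\alpha$ with the integer $c=m$. At each $z_i$ subtract 1 from $c$. At a node $\theta$ put $w=w(\theta,(-1)^c\tau(\theta))$ and proceed as follows.

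- If $c+w\le m$, add $w$ to $c$.
- If $c+w>m$ and $\theta\notin E$, raise $c$ to $m+1$ and *stop*. Do the same if $c+w>m$ and $\theta$ is the last point of a run and is not start-regular.
- In all other cases set $c=m$. We call this a *reset*.

Let $\mu=\mu(\theta)\le w$ be the amount added at $\theta$.

We claim that $c$ can fall to $-1$ at $z_i$ only if $e_i$ is not end-regular. To see this, choose a start-regular point $t_1$ as follows.

- If there has been no reset, then no node precedes $z_1$. Take $t_1=e_0$.
- If the last reset was at a start-regular point $\theta$, take $t_1=\theta$.
- Otherwise the run of the last reset node $\theta$ continues beyond $\theta$. Take a later point $t_1$ of this run. There is no node in $(\theta,t_1]$, since it would have caused a reset or a stop.

In each case $c=m$ just after $t_1$, and all nodes in $(t_1,z_i)$ have received their full weight. Hence $c$ plus the number of points $z_l$ passed since $t_1$ follows the recursion (3.3). The alternance formed by $t_1$ and the subsequent points $e_l$ up to $e_i$ therefore has length equal to its capacity plus 2. It is not critical, and the claim follows.

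Thus, whenever $c=-1$, the next event is a knot with $\sigma=\kappa$, and it makes $c$ positive again.

Let $\theta_-$ be the last node entered with $c=-1$, and let $\theta_+$ be the node at which the sweep stops. Either may be absent. There is no point of $E$ immediately to the left of $\theta_-$ or immediately to the right of $\theta_+$. Choose $\alpha'\in(\alpha,\theta_-)$ and $\beta'\in(\theta_+,\beta)$ so that $[\alpha',\theta_-)$ and $(\theta_+,\beta']$ contain no node and no point of $E$. Put $\alpha'=\alpha$ if $\theta_-$ is absent, and $\beta'=\beta$ if $\theta_+$ is absent.

List each node of $[\alpha',\beta']$ exactly $\mu$ times. If $\theta_-$ is absent, add $m+1$ distinct auxiliary points to the left of $J$. If $\theta_+$ is absent, add $m+1-c$ distinct auxiliary points to the right of $J$, where $c$ is the final value. Auxiliary points have $\mu=1$.

Keep only the $z_i$ in $(\alpha',\beta')$ that lie to the right of $\theta_-$, when it exists, and renumber them $z_1,\dots,z_{n-1}$. The list has the form $\xi_1\le\dots\le\xi_{n+m+1}$. Between events in $J\cap(\xi_1,\xi_{n+m+1})$,
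$$c=\#\{i:\xi_i<t\}-1-\#\{i:z_i<t\}\in[0,m].\tag{4.4}$$
In particular, $\xi_{i+1}<z_i<\xi_{i+m+1}$.

Only $\theta_-$ and $\theta_+$ can have $\mu>m$. We have $\mu\le m+1$ everywhere unless $\theta_-=\theta_+$. In this *exceptional case* $\mu=m+2$ and $r=m\ge2$.

**2. A direction.** In this step we exclude the exceptional case. Let $B_1,\dots,B_n$ be the B-splines of degree $m$ on the list. Consider their collocation determinant at the points $t,z_1,\dots,z_{n-1}$, as a function of $t$.

By (B2) it equals $\sum(-1)^{i-1}a_iB_i(t)$ with all $a_i>0$. Also by (B2), it has sign $(-1)^{\#\{i:z_i<t\}}$ at each $t\in(\xi_1,\xi_{n+m+1})$ other than the $z_i$. Multiplying by $\pm1$, we obtain a compactly supported spline $v$ with
$$\sigma v>0\quad\text{on }E\cap(\xi_1,\xi_{n+m+1}).\tag{4.5}$$

At a listed node $\theta$, let $\gamma(\theta)$ be the sign of the jump of $v^{(m+1-\mu)}$. By (B1), all nonzero contributions to this jump have the same sign, and there is at least one. By (4.4), $\gamma(\theta)=-(-1)^c\tau(\theta)$, where $c$ is the value on entering $\theta$. Consequently
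$$\gamma=\kappa\ \text{ at knots with }\mu=r+2,\qquad\quad \mu>r\text{ and }\gamma=\kappa\ \text{ at }\theta_-.\tag{4.6}$$

Suppose that $\theta_+\in E$. Then it is a knot with $\sigma=(-1)^{m-r}\kappa$, and we arrange that $\mu>r$ there too. If $\mu\le r$, the list has at least $m+2-r$ entries before $\theta_+$. Let $B$ be the B-spline whose knots are the last $m+1-r$ of these entries and $r+1$ copies of $\theta_+$. Add a small positive multiple of $\sigma(\theta_+)B$ to $v$, and redefine $\mu(\theta_+)=r+1$.

This preserves the other signs $\gamma$. It also preserves (4.5): near $\theta_+$ both terms have the same sign, and on the rest of the set in (4.5) the ratio $B/|v|$ is bounded.

Whether or not this change was needed, $v$ has sign $\sigma(\theta_+)$ just to the left of $\theta_+$. Therefore
$$\text{if }\theta_+\in E,\text{ then at }\theta_+\text{ either }\mu=r+2,\text{ or }\mu=r+1\text{ and }\gamma=-\kappa.\tag{4.7}$$

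**3. Moving the knots.** For a real rational function $R$ with real poles put
$$\mathcal S[R](t)=\sum_{x<t}\operatorname{Res}_{\zeta=x}\,(t-\zeta)^mR(\zeta).$$
For $1\le i\le m+1$ we have
$$\mathcal S[(\zeta-\theta)^{-i}](t)=(-1)^{i-1}\binom m{i-1}(t-\theta)_+^{m+1-i}.$$
So poles correspond to knots of the same multiplicity. A knot $\theta$ contributes to $s$ a term $\mathcal S[A_\theta/(\zeta-\theta)^r]$, where $A_\theta\in\Pi_{r-1}$ and $A_\theta(\theta)$ has sign $(-1)^{r-1}\kappa$.

Put $p=\max(\mu-r,0)$ at the listed knots of $s$ in $J$, and $p=0$ at the other listed points. At knots we have $p\le\min(r,2)$. For $C_\theta\in\Pi_{\mu-1}$, let $\omega_\theta$ be the unique monic polynomial of degree $p$ with
$$A_\theta\omega_\theta+C_\theta\equiv0\pmod{(\zeta-\theta)^p},$$
where $\omega_\theta=1$ if $p=0$. Define
$$U_\theta=\frac{C_\theta}{(\zeta-\theta)^{\mu-p}\,\omega_\theta}.$$
If $p>0$, the factor $(\zeta-\theta)^p$ cancels in $A_\theta/(\zeta-\theta)^r+U_\theta$. This sum therefore has at most $r$ poles, counted with multiplicity.

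Write $C=(C_\theta)$. Whenever all the $\omega_\theta$ have real zeros, put $u_C=\sum_\theta\mathcal S[U_\theta]$. In $s+u_C$, each knot of $s$ is replaced by at most $r$ knots, and each point of $Y$ gives at most one.

Let $\Phi(C)\in\Pi_m$ be the sum of all residues of $(t-\zeta)^m\sum_\theta U_\theta(\zeta)$. When $u_C$ is defined, this is its last piece. Writing the residues as integrals over fixed circles shows that $\Phi$ is smooth near 0. Moreover, $\Phi(0)=0$ and
$$\Phi'(0)C=\sum_\theta\operatorname{Res}_{\zeta=\theta}\frac{(t-\zeta)^mC_\theta(\zeta)}{(\zeta-\theta)^\mu}.$$
This derivative is onto $\Pi_m$. Indeed, if a functional $L$ annihilates its range, then the polynomial $\zeta\mapsto L((\cdot-\zeta)^m)$ has at least $\sum\mu>m$ zeros. It vanishes identically, so $L=0$.

Write $v=\sum_\theta\mathcal S[C^*_\theta/(\zeta-\theta)^\mu]$. Then $C^*_\theta(\theta)$ has sign $(-1)^{\mu-1}\gamma(\theta)$ at each listed node. Since $v$ has compact support, $\Phi'(0)C^*=0$. In the exceptional case take instead the constant $C^*_\theta=A_\theta(\theta)$. Then $\Phi'(0)C^*=0$ because $\mu=m+2$.

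The implicit function theorem gives a curve $C(\varepsilon)=\varepsilon C^*+O(\varepsilon^2)$ on which $\Phi=0$ and $\Phi'$ is onto. For $p>0$ we have $\omega_\theta(\theta)=-C_\theta(\theta)/A_\theta(\theta)$. Hence the following holds for small $\varepsilon>0$.

- If $p=2$, then $\omega_\theta(\theta)<0$, by (4.6) or by the choice in the exceptional case. So $\omega_\theta$ has one real zero on each side of $\theta$.
- If $p=1$, the zero of $\omega_\theta$ lies to the left of $\theta$ when $\gamma=\kappa$, and to the right when $\gamma=-\kappa$.

These zeros tend to $\theta$ as $\varepsilon\to0$. Thus $u_\varepsilon=u_{C(\varepsilon)}$ is a continuous, compactly supported spline. By (4.6) and (4.7), it has a knot to the left of $\theta_-$, and a knot to the right of $\theta_+$ if $\theta_+\in E$.

**4. Improvement on $[\alpha',\beta']$.** We show that $u_\varepsilon\to0$ uniformly and that, for small $\varepsilon>0$,
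$$|f-s-u_\varepsilon|<\lambda\quad\text{on }[\alpha',\beta'].\tag{4.8}$$

In the exceptional case $u_\varepsilon$ is a multiple of a single B-spline, with simple knots $x_1<\theta<x_2$ and an $m$-fold knot at $\theta$. Since $s+u_\varepsilon$ has no corner at $\theta$,
$$u_\varepsilon(\theta)=\frac{s'(\theta+)-s'(\theta-)}{m/(\theta-x_1)+m/(x_2-\theta)} .$$
This is the extreme value of $u_\varepsilon$. It tends to 0 and has sign $\kappa=\sigma(\theta)$. As $\theta$ is the only point of $E$ in $[\alpha',\beta']$, (4.8) follows.

In the other cases, $\mathcal S[U_\theta](t)$ is a divided difference of order $\mu-1\le m$ of the function $\zeta\mapsto C_\theta(\zeta)(t-\zeta)^m_+$. This function has a locally Lipschitz derivative of order $m-1$. Hence $u_\varepsilon=O(\varepsilon)$ on $J$. Also $u_\varepsilon/\varepsilon\to v$ uniformly outside any neighbourhood of $\theta_\pm$, since $\mu\le m$ at the other nodes. By (4.5), this gives (4.8) away from $\theta_\pm$. Near $\theta_+$ the inequality is clear if $\theta_+\notin E$.

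On a short fixed interval $I$ around $\theta_-$, the spline $g=\sigma(\theta_-)u_\varepsilon^{(m+1-\mu)}$ has degree $\mu-1$ and $\mu$ knots. Its first piece is zero. Its last piece, divided by $\varepsilon$, converges to a polynomial which is positive at $\theta_-$. By part 1 of Lemma 2.5, its coefficients are $\mu$ zeros followed by $\mu$ positive numbers. So $g>0$ to the right of its first knot.

Integrating, we find that $\sigma(\theta_-)u_\varepsilon\ge0$ on $I$, with strict inequality for $t\ge\theta_-$ and hence on $E\cap I$. This gives (4.8) on $I$. The mirror argument applies at $\theta_+$ when $\theta_+\in E$.

**5. Joining the parts.** Fix a small $\varepsilon$ for which (4.8) holds. The intervals $[\alpha,\alpha']$ and $[\beta',\beta]$, when nondegenerate, contain fewer nodes than $J$. The induction hypothesis gives perturbations $u_L$ and $u_R$ on them, with an arbitrarily small parameter $\delta'$.

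Let $P_L$ be the last piece of $u_L$ and $P_R$ the first piece of $u_R$. For a degenerate interval take the zero polynomial. The knots of $u_L$ and $u_R$ stay away from $\alpha'$ and $\beta'$, so $P_L,P_R\to0$ as $\delta'\to0$.

Since $\Phi'(C(\varepsilon))$ is onto, we can solve $\Phi(C)=P_R-P_L$ with $C\to C(\varepsilon)$ as $\delta'\to0$. The zeros of the $\omega_\theta$ remain real, simple and distinct from $\theta$, and $u_C\to u_\varepsilon$ uniformly on $J$. Define
$$u=\begin{cases}u_L&\text{on }[\alpha,\alpha'),\\ P_L+u_C&\text{on }[\alpha',\beta'],\\ u_R&\text{on }(\beta',\beta].\end{cases}$$
No knot is created at $\alpha'$ or $\beta'$, so the bound on the number of knots holds. The strict inequality (4.8) persists for small $\delta'$. Choosing first $\varepsilon$ and then $\delta'$ small enough gives all the required properties.

If $J$ has no nodes, both outer intervals are degenerate. The argument therefore also covers the base of the induction. □

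### 4.3 Characterization Theorem

**Theorem 4.4.** *Let $m\ge1$, $k\ge0$, $f\in C[a,b]$ and $s\in S_{m,k}$, with $s\ne f$. The following statements are equivalent.*

1. *$s$ is a local best approximation to $f$ from $S_{m,k}$.*
2. *Condition (A) holds.*
3. *In some neighbourhood of $s$ in $S_{m,k}$, no spline $\tilde s$ satisfies $\sigma\cdot(\tilde s-s)>0$ on $E$.*
4. *For all sufficiently small $\varepsilon>0$, $s$ is a global best approximation to $f_\varepsilon=s+\varepsilon(f-s)$ from $S_{m,k}$.*

*Proof.* Theorem 4.3 gives $1\Rightarrow2$, and Theorem 4.2 gives $2\Rightarrow3$.

For every $\varepsilon>0$ the function $f_\varepsilon$ has the same $E$ and $\sigma$ as $f$. A spline $\tilde s$ which approximates $f_\varepsilon$ strictly better than $s$ satisfies $\sigma\cdot(\tilde s-s)>0$ on $E$, and $\|\tilde s-s\|<2\varepsilon\lambda$. This gives $3\Rightarrow1$ and $3\Rightarrow4$. Finally, Theorem 4.3 applied to $f_\varepsilon$ gives $4\Rightarrow2$. □

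**Corollary 4.5.** *Condition (A) is necessary for global optimality in $S_{m,k}$. It implies every other necessary condition that depends only on $m$, $k$, $s$, $E$ and the signs $\sigma$ on $E$.*

*Proof.* A global best approximation is a local one. Under (A), $s$ is a global best approximation to some $f_\varepsilon$, which has the same $E$ and $\sigma$ as $f$. □

The next example shows that (A) is strictly stronger than (3.2) and than first order stationarity.

**Example 4.6.** Let $m\ge2$, $k=1$ and $s(t)=t_+^m$ on $[-1,1]$. Let $e(t)=T_{m+1}(2t+1)$ for $t\le0$, where $T_{m+1}$ is the Chebyshev polynomial, and let $e(t)=1-t$ for $t\ge0$. Put $f_\pm=s\pm e$.

For both functions, $E$ consists of $m+2$ alternance points in $[-1,0]$, the last of which is the knot. So (3.2) is satisfied. Every derivative of the spline with respect to its coefficients and its knot coincides on $[-1,0]$ with an element of $\Pi_m$. Hence neither problem has a first order descent direction.

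However, the knot is end-regular for $f_-$ and not for $f_+$. By Theorem 4.4, $s$ is a local best approximation to $f_-$, but not to $f_+$.

## 5 Condition Verification

### 5.1 Simple Knots

Suppose that all knots of $s$ are simple. Define the *excess* of an alternance with $N$ points as $N-m-1-2n$, where $n$ is the number of knots in its span. Trial sets can then be eliminated from (A).

**Theorem 5.1.** *A spline $s\ne f$ with $k-\ell$ knots, all simple, is a local best approximation from $S_{m,k}$ if and only if there are regular alternances with pairwise disjoint spans whose excesses sum to at least $\ell+1$.*

*Proof.* A regular alternance is $Y$-critical exactly when its span contains fewer points of $Y$ than its excess. So a family as in the statement implies (A).

Suppose that there is no such family. Consider the regular alternances whose ends are as in Lemma 3.5. They have finitely many spans. Let $\varphi(t)$ be the largest total excess of a possibly empty family of them with disjoint spans in $[a,t]$.

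The function $\varphi$ is a nondecreasing, right-continuous step function with values in $\{0,\dots,\ell\}$. For each of these alternances, $\varphi(t_N)-\varphi(t_1)$ is at least its excess. Just to the left of each jump of $\varphi$, place as many trial points as the size of the jump. The resulting set has at most $\ell$ points. By Lemma 3.5 it has no critical alternance, so (A) fails. □

For $m=1$ and $\ell=0$, the criterion is a regular alternance with at least $2n+3$ points. This agrees with the count in [15], and $n=0$ is the situation of [14, Theorem 4.4].

### 5.2 Arbitrary Knots

Let $E_0,\dots,E_K$ be the runs, and let $\sigma_0$ be the sign on $E_0$. Set $X_0=\dots=X_\ell=+\infty$. Visit in increasing order the points which are knots of $s$, or first or last points of runs. At each such point $t$ perform these steps.

1. For $j=1,\dots,\ell$ in turn, replace $X_j$ by $\max\{X_j,X_{j-1}+1\}$.
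2. If $t=\min E_i$ and $t$ is end-regular, replace each $X_j<i$ by $-\infty$.
3. If $t$ is a knot, replace each finite $X_j$ by $X_j+w(t,(-1)^{X_j}\sigma_0)$.
4. If $t=\max E_i$ and $t$ is start-regular, replace each $X_j$ by $\min\{X_j,m+i\}$.

**Theorem 5.2.** *The spline $s\ne f$ is a local best approximation if and only if $X_\ell=-\infty$ at the end. Given the ordered list of visited points with their signs and multiplicities, the test takes $O((K+k+1)(\ell+1))$ operations.*

*Proof.* By Lemma 3.5 it suffices to consider alternances from $\max E_i$ to $\min E_{i'}$ that use all $i'-i+1$ runs. The counter of such an alternance, increased by $i$, starts at $m+i$ and obeys (3.3) with $\sigma_0$ in place of $\sigma(t_1)$. If the alternance is regular, it is critical exactly when the final value of this shifted counter is less than $i'$.

A trial point located at a visited point can be moved slightly to the left without decreasing any of these capacities. We may therefore assume that all trial points lie between visited points.

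Fix $Y$, and track the minimum of the shifted counters over all start-regular beginnings passed so far. By monotonicity, it is updated by Steps 3 and 4 and by adding 1 at each trial point. Step 2 sets it to $-\infty$ as soon as a critical alternance is completed.

All these updates are nondecreasing. Hence, among the trial sets with at most $j$ points used so far, only the largest value needs to be kept. This value is $X_j$, and Step 1 accounts for the trial points in the gap just crossed. Thus $X_\ell=-\infty$ exactly when (A) holds. At most $2K+2+k$ points are visited, which gives the operation count. □

## 6 Conclusions and Further Research Directions

Local optimality in $S_{m,k}$ is determined by the number of unused knots, the order in which the knots and the maximal deviation points occur, the multiplicities, and the signs $\kappa$ and $\sigma$. The sizes of the jumps and the behaviour of $f$ outside $E$ play no role. The distinction between regular and irregular points is needed in every degree. When $m-r$ is odd, it differs at the two ends of an alternance.

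The following questions are not treated here:

- the size of the neighbourhood in Theorem 4.2, which would turn (A) into a quantitative sufficient condition for global optimality;
- a Remez-type method based on the construction in Theorem 4.3;
- the analogous condition for periodic and Chebyshevian splines.
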